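\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nt}{\|\theta\|}
\newcommand{\pfhead}[1]{\begin{flushleft}\textbf{Proof of #1}\end{flushleft}}

\title{\textbf{Inadmissibility of the Maximum Residual Down Procedure Under Every Sparsity Constraint and Arbitrary Covariance Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximum Residual Down (MRD) procedure for two-sided testing of $n$ normal means is admissible under the vector of individual $0$--$1$ losses when the mean is unrestricted. The procedure is intended, however, for problems in which most means are zero. We ask how many nonzero means the parameter space must allow for admissibility to hold, and show that the answer is all $n$. For every $n\ge2$, every known positive-definite covariance matrix and every strictly decreasing sequence of positive cutoffs, MRD is inadmissible once it is known that at least one null hypothesis, of unspecified identity, is true. One of its tests can be replaced by a test whose type I error probability is nowhere larger and whose power is strictly larger at every alternative with a zero coordinate. For almost every covariance matrix, and under independence, all $n$ tests can be improved in this way. Limiting the procedure to $q\le n-2$ rejections leaves it inadmissible over the $s$-sparse means for all $s\le n-q$. By contrast, marginal single-step procedures are admissible at every sparsity level $s\ge2$. The proofs build the improved tests from finite differences placed along the boundary of the acceptance region at infinitely many scales.
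\end{abstract}

\section{Introduction}

Large-scale multiple testing usually starts from the premise that most null hypotheses are true. Much of the asymptotic theory builds this premise into the parameter space by bounding the number of nonzero means; see, for example, \citet{ABDJ2006}, \citet{ACR2024} and \citet{G2026}. The finite-sample theory of admissibility has developed differently. There, procedures are compared over all configurations of true and false hypotheses, including the configuration in which every hypothesis is false.

That theory has produced a clear recommendation for correlated normal data. \citet{CS2005,CS2008} showed that familiar stepwise procedures based on marginal statistics can be inadmissible even under the vector loss, for which a competitor must do at least as well on each hypothesis separately. \citet{CSX2009} introduced the Maximum Residual Down (MRD) procedure to remove this defect and proved it admissible for every known covariance matrix. \citet{GC2026a} extended the result to locally adaptive monotone scores and arbitrary positive cutoffs, and represented all these procedures as limits of Bayes rules. Both admissibility proofs verify the criterion of \citet{MT1967}, which requires certain one-dimensional sections of each acceptance region to be intervals.

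The practical case for MRD, on the other hand, rests on sparsity. Its residuals are centered as though all the remaining null hypotheses were true. The simulations of \citet{CSX2009} favor it when fewer than about a quarter of the hypotheses are false, and its recent calibration and asymptotic analysis are also directed at sparse signals \citep{GC2026b,GC2026c}. It is therefore natural to ask whether MRD is admissible over
\[
\Theta_s=\{\theta\in\R^n:\ \theta\text{ has at most }s\text{ nonzero coordinates}\},
\]
and, if that depends on $s$, how large $s$ must be. The Matthes--Truax criterion does not answer this, because it relies on completeness with respect to unrestricted nuisance means. We are not aware of an earlier treatment of the question.

We show that MRD with strictly decreasing cutoffs is admissible on $\Theta_s$ if and only if $s=n$. No condition on the covariance matrix is needed. Thus, among ten thousand hypotheses, the knowledge that some one of them is true already permits a uniform improvement, under the loss for which the procedure was designed. Under independence, the result applies to the step-down procedures of \citet{H1979} and \citet{GBS2009}.

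Two further results address the obvious explanations. First, MRD can reject more than $s$ hypotheses, and one might expect a cap on the number of rejections to restore admissibility. We show that a cap of $q\le n-2$ leaves every individual test inadmissible for $s\le n-q$. Second, one might suspect that any procedure which ignores the value of $s$ is inadmissible on $\Theta_s$. We show that marginal single-step procedures, such as Bonferroni's, are admissible for all $s\ge2$ and all covariance matrices.

Some ingredients of the proofs are classical. Moving mass to the endpoints of a section while preserving its total and first moment is the device of \citet{MT1967}. Alternating sums with vanishing marginals are familiar from the study of sets determined by their projections \citep{FLRS1990}. The fact that the outermost part of a perturbation governs distant alternatives is the basis of the admissibility arguments of \citet{B1955} and \citet{S1956}. This last fact is the main obstacle here, since a small boundary perturbation that helps on a bounded parameter set can do harm far away. We overcome it by superposing infinitely many perturbations, arranged so that the losses of each are covered by the gains of others.

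Section~\ref{sec:form} formulates the problem. Section~\ref{sec:main} develops the main theorem. Sections~\ref{sec:trunc} and~\ref{sec:single} treat truncated and single-step procedures, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Problem Formulation and Sparse Parameter Spaces}\label{sec:form}

Let $X\sim N_n(\theta,\Sigma)$, where $n\ge2$ and $\Sigma=((\sigma_{jk}))$ is known and positive definite. After rescaling, we assume $\sigma_{jj}=1$ for all $j$. We test
\[
H_{0i}:\theta_i=0\quad\text{against}\quad H_{Ai}:\theta_i\ne0,\qquad i=1,\dots,n.
\]
For an active set $\cA\subseteq\{1,\dots,n\}$ and $j\in\cA$, the standardized residual of $x_j$ on the other active coordinates is
\begin{equation}\label{eq:U}
U_j^{\cA}(x)=\frac{(\Sigma_{\cA}^{-1}x_{\cA})_j}{\{(\Sigma_{\cA}^{-1})_{jj}\}^{1/2}},
\end{equation}
where $\Sigma_\cA$ is the principal submatrix indexed by $\cA$. Given positive cutoffs $C_1,\dots,C_n$, MRD begins with all indices active. At stage $l$, it selects an active index maximizing $|U_j^\cA(x)|$. If the maximum exceeds $C_l$, that hypothesis is rejected and its index is removed. Otherwise, all active hypotheses are accepted and the procedure ends. Ties may be broken in any measurable way. We write $\phi_i(x)$ for the indicator that $H_{0i}$ is rejected. \citet{CSX2009} take $C_1>\dots>C_n$.

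A test is a measurable function $\phi^*$ with values in $[0,1]$. Its risk for $H_{0i}$ is $\E_\theta\phi^*$ if $\theta_i=0$, and $1-\E_\theta\phi^*$ otherwise. A procedure is inadmissible on $\Theta_s$ under the vector loss if another procedure has each of its $n$ risks no larger throughout $\Theta_s$, with some risk strictly smaller at some point of $\Theta_s$.

We shall establish a stronger property. Call $\phi^*$ an \emph{$s$-improvement} of a test $\phi$ of $H_{0i}$ if
\begin{align*}
\E_\theta\phi^*&\le\E_\theta\phi &&\text{for every }\theta\in\R^n\text{ with }\theta_i=0,\\
\E_\theta\phi^*&>\E_\theta\phi &&\text{for every }\theta\in\Theta_s\text{ with }\theta_i\ne0.
\end{align*}
If one component of a procedure has an $s$-improvement, then the procedure is inadmissible on each of $\Theta_1,\dots,\Theta_s$.

Let $e_1,\dots,e_n$ be the standard basis, and put
\[
\ip{a}{b}=a^{\mathsf T}\Sigma^{-1}b,\qquad \|a\|=\ip{a}{a}^{1/2},\qquad g_k=\Sigma e_k .
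\]
Then $\ip{a}{g_k}=a_k$ and $\|g_k\|=1$. The likelihood ratio of $\theta$ to $0$ is $\exp\{\ip{\theta}{x}-\nt^2/2\}$. We write $[x]$ for the unit mass at $x$, $*$ for convolution, and
\[
\widehat\mu(\theta)=\int e^{\ip{\theta}{x}}\,d\mu(x)
\]
for the transform of a finitely supported signed measure. The letter $K$ denotes a positive constant that may change from line to line. It never depends on $\theta$ or on the scale parameters $\eps$ and $m$ introduced below.

\section{Inadmissibility of the MRD Procedure Under Sparsity}\label{sec:main}

A test can be raised only where it accepts and lowered only where it rejects. Accordingly, call a finitely supported signed measure \emph{$r$-compatible} with $\phi$ if $\phi=0$ on the ball of radius $r$ about each positive atom, and $\phi=1$ on the ball of radius $r$ about each negative atom. The first lemma converts a sequence of such measures into a test.

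\begin{lem}\label{lem:sum}
Let $\phi$ be a test and $0<\eps_0<1$. For integers $m\ge1$ and $0<\eps\le\eps_0$, suppose that $\mu_{m,\eps}$ is $\eps^3$-compatible with $\phi$, has total variation at most $K/\eps$, and is supported in $\{\|x\|\le Km\}$. Then there is $A>0$ such that, for each $\eps\le\eps_0$, there is a test $\phi^*$ for which $\E_\theta\phi^*-\E_\theta\phi$ has, at every $\theta$, the same sign as
\begin{equation}\label{eq:S}
S_\eps(\theta)=\sum_{m\ge1}e^{-Am^2}\chi_m(\theta)\,\widehat\mu_{m,\eps_m}(\theta),
\qquad \eps_m=\eps e^{-m^2}.
\end{equation}
Here the $\chi_m$ are even functions satisfying $1\le\chi_m(\theta)\le e^{\eps\nt}$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

The choice of $\eps_m$ is explained by an elementary estimate. Completing the square gives, for fixed $a>0$ and all $h\ge0$,
\begin{equation}\label{eq:gauss}
K^{-1}e^{h^2/(4a)}\le\sum_{m\ge1}e^{-am^2+mh}\le Ke^{h^2/(4a)}.
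\end{equation}
Leading terms in \eqref{eq:S} are summed with $a=A$, whereas errors proportional to $\eps_m$ are summed with $a=A+1$. The errors therefore grow at a smaller Gaussian rate. To use this, we must be able to move a perturbation far out in many directions without changing the rule near it. For an ordered set $D=(k_1,\dots,k_r)$ of distinct indices, $0\le r<n$, define
\[
P(D)=\Big\{\sum_{l=1}^r\pm\beta^{r-l}e_{k_l}\Big\},\qquad P(\varnothing)=\{0\},
\]
with all choices of signs allowed.

\begin{lem}\label{lem:deep}
The constant $\beta\ge1$ can be chosen so that the following holds. For every $L>0$ and all sufficiently large $M$, the first $r$ stages of MRD at the observation $mMp+x$ reject $H_{0k_1},\dots,H_{0k_r}$, whenever $p\in P(D)$, $m\ge1$ and $\|x\|\le Lm$. The residuals at later stages equal those computed from $x$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

We next choose the hypothesis whose test will be improved. We need an active set that is simple enough for exact calculation, but whose stopping decision is affected by every nuisance direction. Write $\gamma_{jk}=\sigma_{jk}-\sigma_{1j}\sigma_{1k}$ for the conditional covariances given $X_1$.

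\begin{lem}\label{lem:choice}
After relabeling the coordinates and possibly changing the sign of one of them, there is a set $J$ with $2\in J\subseteq\{2,\dots,n\}$ such that
\begin{enumerate}
\item[(i)] $\rho:=\sigma_{12}\ge0$, and all other correlations within $\{1\}\cup J$ vanish;
\item[(ii)] for every $k\ge2$ there is $j\in J$ with $\gamma_{jk}\ne0$.
\end{enumerate}
If $\Sigma$ is diagonal, any coordinate may receive the label $1$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

Fix a labeling and a set $J$ satisfying (i) and (ii), and put $\kappa=\{(1+\rho)/(1-\rho)\}^{1/2}$. In the next three lemmas we assume that
\begin{equation}\label{eq:cut}
C_1>\dots>C_n,\qquad\text{or}\qquad J=\{2\}\ \text{ and }\ C_n<\kappa C_{n-1}.
\end{equation}
Let $\cB$ consist of $J$ and, when $|J|\ge2$, of the sets $J\setminus\{a\}$, $a\in J$. For $B\in\cB$, let $\phi_B$ be the test of $H_{01}$ obtained by starting MRD at stage $n-|B|$ with active set $\{1\}\cup B$. Put $\kappa_B=\kappa$ if $2\in B$ and $\kappa_B=1$ otherwise, and set
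\[
c_B=C_{n-|B|},\qquad b_B=\kappa_Bc_B .
\]
By \eqref{eq:cut}, $b_B>C_n$ for every $B\in\cB$, and $b_B<b_J$ for $B\ne J$.

Every $x$ is uniquely $z+tg_1$ with $z\in Z=\{z:z_1=0\}$. Here $t=x_1$ and $\ip{\theta}{x}=\ip{\theta}{z}+\theta_1t$. On $Z$, define $v_2(z)=z_2/\sqrt{1-\rho^2}$ and $v_j(z)=z_j$ for $j\in J\setminus\{2\}$.

\begin{lem}\label{lem:sections}
Let $B\in\cB$, and let $z\in Z$ have $v_j(z)$ sufficiently close to $c_B$ for every $j\in B$. Apart from its endpoints, the section $I(z)=\{t:\phi_B(z+tg_1)=0\}$ is given by
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c}
 &\max_{j\in B}v_j<c_B&\max_{j\in B}v_j>c_B\\ \hline
2\in B&(1-\rho^2)^{-1/2}\,[\rho v_2-c_B,\ \rho v_2+c_B]&[-\min(v_2/\kappa,C_n),\ C_n]\\
2\notin B&[-c_B,c_B]&[-C_n,C_n]
\end{array}
\]
and $I(-z)=-I(z)$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

We call the regions $\max_B|v_j|<c_B$ and $\max_B|v_j|>c_B$ the \emph{stopping side} and the \emph{continuing side}. The sections are intervals on both sides, as admissibility on $\R^n$ requires. However, the upper endpoint jumps from approximately $b_B$ to $C_n$, and this jump is the source of the improvement.

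For $k\ge2$, let
\begin{equation}\label{eq:d}
d_k=g_k-\sigma_{1k}g_1=\sum_{j\ge2}\gamma_{jk}e_j\in Z,
\qquad\text{so that}\qquad \ip{\theta}{d_k}=\theta_k-\sigma_{1k}\theta_1 .
\end{equation}
Translation by $d_k$ leaves every $v_j$, $j\in B$, unchanged exactly when $k$ belongs to $\cN_B=\{k\ge2:\gamma_{jk}=0\text{ for all }j\in B\}$. Define
\[
F_B(\theta)=\prod_{k\in\cN_B}\big(1-e^{\ip{\theta}{d_k}}\big)^2,
\qquad
V=\{\theta:\theta_k=0\text{ for some }k\ge2\}.
\]
Lemma~\ref{lem:choice}(ii) gives $\cN_J=\varnothing$ and $F_J=1$. The alternatives to $H_{01}$ in $\Theta_{n-1}$ are the points of $V$ with $\theta_1\ne0$.

For a unit vector $u$, a statement is said to hold \emph{eventually in direction $u$} if there are a neighborhood of $u$ and constants $L,\eps_0>0$ such that it holds whenever $\theta/\nt$ lies in that neighborhood, $\nt\ge L$ and $0<\eps\le\eps_0$.

\begin{lem}\label{lem:block}
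For $B\in\cB$ and small $\eps>0$, there is a finitely supported signed measure $\nu_{B,\eps}$ that is invariant under $x\mapsto-x$ and $\eps^3$-compatible with $\phi_B$. Its support and total variation are bounded uniformly in $\eps$. Moreover, $\widehat\nu_{B,\eps}=\Gamma_B+\Delta_{B,\eps}$, where $\Gamma_B\ge0$ does not depend on $\eps$, and the following hold.
\begin{enumerate}
\item[(a)] $\widehat\nu_{B,\eps}(\theta)\le0$ whenever $\theta_1=0$.
\item[(b)] For $\theta\in V$,
\[
\Gamma_B(\theta)\ge K^{-1}\theta_1^2F_B(\theta)e^{-K\nt},\qquad
|\Delta_{B,\eps}(\theta)|\le K\eps\,\theta_1^2e^{K\nt}.
\]
\item[(c)] For every $\tau>0$, eventually in direction $g_1$,
\[
\Gamma_B\ge F_Be^{(b_B-\tau)\nt},\qquad
|\Delta_{B,\eps}|\le\eps e^{(b_B+\tau)\nt},\qquad
\widehat\nu_{J,\eps}\ge e^{(b_J-\tau)\nt}.
\]
\item[(d)] If $J=\{2\}$ and $u$ is a unit vector in $V\cap\operatorname{span}(g_1,g_2)$, then $\widehat\nu_{J,\eps}>0$ eventually in direction $u$.
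\end{enumerate}
\end{lem}
\begin{proof}See Appendix.\end{proof}

The measures are built from second differences in all the directions $d_2,\dots,d_n$. Parts (a) and (b), with $B=J$, already give an improvement on any bounded part of $\Theta_{n-1}$. To reach distant alternatives, we translate the measures. List $R=\{2,\dots,n\}\setminus J$ in any order. For constants $M,\Lambda>0$, put
\[
P_J=\Lambda M\beta\,P(R),\qquad P_{J\setminus\{a\}}=M\,P(R,a),
\]
where $(R,a)$ means $R$ followed by $a$. Let
\[
H_B(\theta)=\max_{p\in P_B}\ip{\theta}{p},\qquad H=\max_{B\in\cB}H_B .
\]

\begin{lem}\label{lem:height}
The constant $\Lambda\ge1$ can be chosen so that, for each fixed $M$, we have $F_B(\theta)\ge1/K$ whenever $H_B(\theta)\ge\max\{H_J(\theta),1\}$. The zero set of $H$ is $\operatorname{span}(g_1)$ if $|J|\ge2$, and $\operatorname{span}(g_1,g_2)$ if $J=\{2\}$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

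Thus the translates that reach farthest in a given direction have a leading term that does not degenerate. The directions in which no translate advances are those covered by Lemma~\ref{lem:block}(c) and (d). These facts yield the main result.

\begin{thm}\label{thm:main}
Let $X\sim N_n(\theta,\Sigma)$, where $n\ge2$ and $\Sigma$ is any known positive-definite correlation matrix.
\begin{enumerate}
\item Suppose $C_1>\dots>C_n>0$. Then at least one of the tests induced by MRD has an $(n-1)$-improvement, and all of them do if $\Sigma$ is diagonal. For $1\le s\le n$, MRD is admissible on $\Theta_s$ under the vector loss if and only if $s=n$.
\item For arbitrary positive cutoffs, $\phi_i$ has an $(n-1)$-improvement whenever some $j\ne i$ satisfies
\begin{equation}\label{eq:generic}
\sigma_{jk}\ne\sigma_{ij}\sigma_{ik}\ \text{ for all }k\notin\{i,j\},
\qquad
C_n<C_{n-1}\Big(\frac{1+|\sigma_{ij}|}{1-|\sigma_{ij}|}\Big)^{1/2}.
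\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}See Appendix.\end{proof}

The assertion for $s=n$ is Theorem~3.1 of \citet{CSX2009}, which states that each test induced by MRD is admissible on $\R^n$. The remaining assertions are proved without it.

\begin{remark}
Suppose only that $C_n\le C_{n-1}$. Then \eqref{eq:generic} holds for every pair $i\ne j$ for almost every $\Sigma$. It also holds for every nonzero equicorrelation, and whenever $\sigma_{jk}=\lambda_j\lambda_k$ for $j\ne k$ with $0<|\lambda_j|<1$. In these cases all $n$ tests may be replaced at once. No type I error probability increases, and at every $\theta\in\Theta_{n-1}$ each false hypothesis is rejected with strictly greater probability.
\end{remark}

\begin{remark}
The case $n=2$, $\Sigma=I$ shows the mechanism in its simplest form. On $\Theta_1$, a large value of $|X_2|$ is evidence in favor of $H_{01}$, yet the step-down rule responds by lowering the cutoff for $|X_1|$. Theorem~\ref{thm:main} shows that an exploitable conflict of this kind remains for every $n$, although the information that one of $n$ hypotheses is true becomes very weak.
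\end{remark}

\section{Inadmissibility of Truncated MRD Procedures}\label{sec:trunc}

The improvement in Theorem~\ref{thm:main} may alter the test only at observations where many hypotheses have already been rejected. A statistician who believes that $\theta\in\Theta_s$ might never run so many stages. We therefore consider the \emph{$q$-step MRD procedure}, which performs at most $q$ stages and accepts every hypothesis not rejected by then. It belongs to the class of \citet{GC2026a}, as one sees by using the score $-e^{-|U|}$ after stage $q$. By their Theorem~1, it is admissible on $\R^n$.

\begin{thm}\label{thm:trunc}
Let $1\le q\le n-2$. For every positive-definite $\Sigma$ and all positive cutoffs, each of the $n$ tests induced by the $q$-step MRD procedure has an $(n-q)$-improvement. Hence the procedure is inadmissible on $\Theta_s$ under the vector loss for $1\le s\le n-q$.
\end{thm}
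\begin{proof}See Appendix.\end{proof}

For $n\ge3$, this includes the natural choice $q=s$ whenever $s\le n/2$. The rule that rejects only the hypothesis with the largest first-stage residual is inadmissible even on $\Theta_{n-1}$. The proof uses no change of cutoff between stages. The gain comes from the ranking itself, at observations where the competing residuals are tied.

\section{Admissibility of Single-Step Procedures Under Sparsity}\label{sec:single}

A procedure that makes no use of $s$ can nevertheless be admissible on $\Theta_s$.

\begin{thm}\label{thm:single}
For every positive-definite $\Sigma$, all $c_1,\dots,c_n>0$ and every $2\le s\le n$, the procedure that rejects $H_{0i}$ when $|X_i|>c_i$ is admissible on $\Theta_s$ under the vector loss.
\end{thm}
\begin{proof}See Appendix.\end{proof}

The proof is a local argument at the origin, in the spirit of the one used by \citet[Theorem~4.1]{CS2005} for one-sided alternatives and additive loss. When $\Sigma=I$ and the cutoffs are constant, MRD is a single-step procedure. Some condition on the cutoffs in Theorem~\ref{thm:main} is therefore necessary.

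\section{Discussion}\label{sec:disc}

On $\R^n$, the vector loss does not distinguish MRD from a marginal single-step rule, since both have interval sections. On every $\Theta_s$ with $2\le s<n$, the single-step rule is admissible and MRD with strictly decreasing cutoffs is not. The improved tests of Theorem~\ref{thm:main} must lose power somewhere, because MRD is admissible on $\R^n$, but they lose it only where all $n$ hypotheses are false. The admissibility of MRD thus depends on a configuration that sparse applications exclude.

These are qualitative conclusions. Our improvements are small perturbations and are not proposed for practical use. Nor does Theorem~\ref{thm:single} say that a single-step rule has lower risk than MRD. How much can be gained uniformly over $\Theta_s$ when $s$ is much smaller than $n$ remains open.

Several extensions are also left open. For covariance matrices outside the cases listed, we improve one MRD test and do not decide the status of the others. We have not treated the $q$-step rule for $n-q<s<n$, general locally adaptive scores, or one-sided alternatives. For general scores, the order of the early rejections may not be prescribable as in Lemma~\ref{lem:deep}. For one-sided alternatives, the sets $P(D)$ are no longer symmetric.

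\appendix
\section{Appendix}

We prove the six lemmas in order and then the three theorems.

\pfhead{Lemma \ref{lem:sum}}
\begin{proof}
Let $f_0$ be the $N_n(0,\Sigma)$ density, and let $u_m$ be the uniform probability density on $\{\|x\|\le\eps_m^3\}$. Put $h_m=e^{-Am^2}\mu_{m,\eps_m}*u_m$ and $h=\sum_mh_m$. The bounds on support and total variation give
\[
\sum_{m\ge1}\frac{|h_m|}{f_0}\le K\eps^{-3n-1}\sum_{m\ge1}\exp\big\{-Am^2+(3n+1)m^2+\tfrac12(Km+1)^2\big\}=:T.
\]
Choose $A$, independently of $\eps$, so that $T<\infty$. By compatibility, $h$ is positive only where $\phi=0$ and negative only where $\phi=1$. Hence $\phi^*=\phi+h/(Tf_0)$ is a test. Dominated convergence gives
\[
\E_\theta\phi^*-\E_\theta\phi=T^{-1}e^{-\nt^2/2}S_\eps(\theta),
\qquad \chi_m(\theta)=\int e^{\ip{\theta}{x}}u_m(x)\,dx .
\]
The stated properties of $\chi_m$ follow from the symmetry and radius of the ball.
\end{proof}

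\pfhead{Lemma \ref{lem:deep}}
\begin{proof}
For distinct $j,k\in\cA$, strict Cauchy--Schwarz for $\Sigma_\cA^{-1}$ gives $|U_j^\cA(e_k)|<|U_k^\cA(e_k)|$. Once $k_1,\dots,k_{l-1}$ have been removed, the active part of $p\in P(D)$ is $\beta^{r-l}\{\pm e_{k_l}+O(1/\beta)\}$. There are finitely many active sets. So for large $\beta$, and every $l\le r$, the index $k_l$ has strictly the largest absolute residual at $p$, and that residual is nonzero.

These strict inequalities persist at $p+x/(mM)$ when $L/M$ is small. By homogeneity, the same indices are selected at $mMp+x$, and for large $M$ their absolute residuals exceed every cutoff. The last assertion holds because $p$ is supported on $D$.
\end{proof}

\pfhead{Lemma \ref{lem:choice}}
\begin{proof}
If $\Sigma$ is diagonal, take $J=\{2,\dots,n\}$. Otherwise, label the coordinates so that $|\sigma_{12}|$ is the smallest nonzero absolute correlation, and change a sign if necessary so that $\rho>0$.

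Suppose that $k\ge3$ and $\gamma_{2k}=0$. Then $|\sigma_{2k}|=\rho|\sigma_{1k}|<\rho$. Minimality forces $\sigma_{2k}=0$, and hence $\sigma_{1k}=0$. Thus $\gamma_{2k}\ne0$ for every $k\ge2$ outside
\[
W=\{k\ge3:\sigma_{1k}=\sigma_{2k}=0\}.
\]
Let $J'$ be a maximal set of pairwise uncorrelated coordinates in $W$, and put $J=\{2\}\cup J'$. Property (i) is immediate. If $k\in W$, maximality gives $j\in J'$, possibly $k$ itself, with $\gamma_{jk}=\sigma_{jk}\ne0$. This proves (ii).
\end{proof}

\pfhead{Lemma \ref{lem:sections}}
\begin{proof}
By Lemma~\ref{lem:choice}(i), as long as index $1$ is active, each active $j\in B$ has residual $v_j(z)$. The residual of index $1$ is $\sqrt{1-\rho^2}\,t-\rho v_2$ while index $2$ is active, and $t$ otherwise.

If $\max_Bv_j<c_B$, then $H_{01}$ is rejected exactly when its initial absolute residual exceeds $c_B$. This gives the first column.

Suppose $\max_Bv_j>c_B$. If $|B|\ge2$, the cutoffs are strictly decreasing, so every $v_j$, $j\in B$, exceeds all later cutoffs. In all cases, the indices of $B$ are therefore rejected in decreasing order of $v_j$, unless index $1$ is selected earlier, in which case $H_{01}$ is rejected. Acceptance of $H_{01}$ requires that it be left until last and that $|t|\le C_n$.

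If $2\in B$, index $1$ survives until index $2$ is removed exactly when $|\sqrt{1-\rho^2}\,t-\rho v_2|<v_2$, apart from equality. This says $-v_2/\kappa<t<\kappa v_2$, and here $\kappa v_2>C_n$. Comparisons made when index $2$ is not active have the form $|t|<v_j$, and they follow from $|t|\le C_n$. This gives the second column. Changing $x$ to $-x$ preserves all absolute residuals, which gives the sections over $-z$.
\end{proof}

\pfhead{Lemma \ref{lem:block}}
\begin{proof}
Fix $B$ and $t_0\in(C_n,b_B)$, and write $c=c_B$. Let $z^B\in Z$ satisfy $v_j(z^B)=c$ for $j\in B$ and $z^B_k=0$ for $k\notin B$. Let $\mathcal I=\{2,\dots,n\}\setminus\cN_B$. This set contains $B$, so it is nonempty.

\medskip\noindent\emph{Step 1: a signed measure on $Z$.}
For each $k\in\mathcal I$, choose $j(k)\in B$ with $v_{j(k)}(d_k)\ne0$. Put $\eta_k=\pm\eta^k$, with the sign that makes $v_{j(k)}(\eta_kd_k)>0$. For $r\in\{0,1,2\}^{\mathcal I}$, let $y_r=\sum_kr_k\eta_kd_k$.

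If $\eta>0$ is small and $k$ is the least index with $r_k\ne0$, then $v_{j(k)}(y_r)>0$. Fix such an $\eta$. Then fix $\alpha,\alpha'>0$ such that
\[
\max_{j\in B}v_j(y_r)>\alpha c\quad(r\ne0),\qquad
\max_{j\in B}|v_j(y_r)|<\alpha'c\quad(\text{all }r).
\]
Set $z^0=(1-\alpha\eps)z^B$ and $z^\pm=\pm(1+\alpha'\eps)z^B$. Then $z^0=(1-\lambda)z^++\lambda z^-$ for some $\lambda\in(0,1)$ with $\lambda=O(\eps)$.

Let $D_\eps$ be the convolution, over $k\in\mathcal I$, of the measures $[0]-2[\eps\eta_kd_k]+[2\eps\eta_kd_k]$. Let $D'$ be the convolution, over $k\in\cN_B$, of $[0]-2[d_k]+[2d_k]$, with $D'=[0]$ if $\cN_B$ is empty. Define
\[
w=\big([z^0]-(1-\lambda)[z^+]-\lambda[z^-]\big)*D_\eps*D'.
\]
By convexity of the exponential, for every $\theta$,
\begin{equation}\label{eq:what}
\widehat w(\theta)=\big\{e^{\ip{\theta}{z^0}}-(1-\lambda)e^{\ip{\theta}{z^+}}-\lambda e^{\ip{\theta}{z^-}}\big\}
F_B(\theta)\prod_{k\in\mathcal I}\big(1-e^{\eps\eta_k\ip{\theta}{d_k}}\big)^2\le0 .
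\end{equation}

Expand $w$ into terms $\omega[z]$, without merging coincident points. The translations in $D'$ do not change any $v_j$, $j\in B$. The terms of $[z^0]*D'$ lie on the stopping side, and all other terms lie on the continuing side. For every term, $\max_B|v_j(z)|$ differs from $c$ by at least $\eps/K$.

\medskip\noindent\emph{Step 2: lifting to the endpoints.}
Replace each term $\omega[z]$ by
\begin{equation}\label{eq:lift}
\omega\,\frac{t_+-t_0}{t_+-t_-}\,[z+t_-g_1]+\omega\,\frac{t_0-t_-}{t_+-t_-}\,[z+t_+g_1].
\end{equation}
Here $t_-$ and $t_+$ are the lower and upper endpoints of $I(z)$, each moved by $\eps^2$. An endpoint is moved into the interval if its coefficient is positive, and out of the interval if its coefficient is negative. This is well defined: by Lemma~\ref{lem:sections}, the endpoints stay bounded away from each other and from $t_0$, so the moves do not affect the signs.

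Call the resulting measure $\nu_\eps$, and let $\nu_{B,\eps}$ be the sum of $\nu_\eps$ and its image under $x\mapsto-x$. The endpoints are Lipschitz in $z$ on each side. A displacement of size $\eps^3$ therefore takes no atom to the other side or across an endpoint, when $\eps$ is small. This proves compatibility. The bounds on support and total variation are clear.

The measure \eqref{eq:lift} has mass $\omega$ and first moment $\omega t_0$ in $t$. Consequently,
\begin{equation}\label{eq:match}
\widehat\nu_\eps(\theta)-e^{\theta_1t_0}\widehat w(\theta)
\quad\text{and its $\theta_1$-derivative vanish at }\theta_1=0 .
\end{equation}
Together with \eqref{eq:what}, this proves (a).

\medskip\noindent\emph{Step 3: the leading term.}
Put $c'=\min(c/\kappa_B,C_n)$, and identify $t$ with $tg_1$. Let $\pi$ and $\pi'$ be the measures of mass one and first moment $t_0$ on $\{-c/\kappa_B,b_B\}$ and $\{-c',C_n\}$, respectively. The measure $\pi$ has two positive atoms, while $\pi'$ is signed.

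As $\eps\to0$, the position and coefficient of each atom of $\nu_\eps$ converge with error $O(\eps)$. The coefficients arising from $z^-$ tend to zero. Since $D_\eps$ has total mass zero, the terms arising from $z^+$ cancel in the limit. For the same reason, the coefficients of $D_\eps$ with $r\ne0$ sum to $-1$. The limit is therefore
\[
\nu_0=[z^B]*D'*(\pi-\pi'),\qquad
\widehat\nu_0(\theta)=e^{\ip{\theta}{z^B}}F_B(\theta)\psi(\theta_1),
\]
where $\psi(\theta_1)=\int e^{\theta_1t}\,d(\pi-\pi')(t)$.

The integral $\int e^{\theta_1t}d\pi'$ is the value at $t_0$ of a secant of the convex function $e^{\theta_1t}$. Since $t_0\notin[-c',C_n]$, it is at most $e^{\theta_1t_0}$. Taylor's formula about $t_0$ now gives
\begin{equation}\label{eq:psi}
\psi(\theta_1)\ge\int e^{\theta_1t}d\pi-e^{\theta_1t_0}\ge K^{-1}\theta_1^2e^{-K|\theta_1|}.
\end{equation}
Define $\Gamma_B(\theta)=\widehat\nu_0(\theta)+\widehat\nu_0(-\theta)$. Both summands are nonnegative, and \eqref{eq:psi} gives the first inequality in (b).

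For a smooth function $f$, the rate of convergence gives
\begin{equation}\label{eq:lip}
\Big|\int f\,d(\nu_\eps-\nu_0)\Big|\le K\eps\sup\big\{|f(x)|+|\nabla f(x)|:\ \|x\|\le K,\ |x_1|\le b_B+K\eps\big\}.
\end{equation}
Fix $\theta_2,\dots,\theta_n$ with some $\theta_k=0$. By \eqref{eq:d}, the factor indexed by $k$ in \eqref{eq:what} has a zero of order at least two at $\theta_1=0$. By \eqref{eq:match}, so does $\widehat\nu_\eps$. So does $\widehat\nu_0$, because $\psi(0)=\psi'(0)=0$.

Apply Taylor's formula in $\theta_1$ to $\widehat\nu_\eps-\widehat\nu_0$, bounding its second derivative by \eqref{eq:lip} with $f(x)=\ip{e_1}{x}^2e^{\ip{\theta}{x}}$. Doing the same at $-\theta$ gives the second inequality in (b).

\medskip\noindent\emph{Step 4: the direction $g_1$.}
If $\theta/\nt$ is within $\tau'$ of $g_1$, then
\[
\big|\ip{\theta}{x}-x_1\nt\big|\le\tau'\nt\,\|x\| .
\]
Take $\tau'$ small relative to $\tau$. The first inequality in \eqref{eq:psi} shows that $\psi(\theta_1)\ge K^{-1}e^{b_B\theta_1}$ for large positive $\theta_1$. Since $z^B_1=0$, the first assertion of (c) follows. The second follows from \eqref{eq:lip} with $f(x)=e^{\pm\ip{\theta}{x}}$.

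When $B=J$, we have $D'=[0]$. The only term of $w$ on the stopping side is then $[z^0]$, and both of its lifted atoms are positive. Thus every negative atom of $\nu_{J,\eps}$ has $|x_1|\le C_n+\eps^2$, whereas a positive atom of mass at least $1/K$ has $x_1=b_J+O(\eps)$. Since $b_J>C_n$, the third assertion follows.

\medskip\noindent\emph{Step 5: the case $J=\{2\}$.}
Write $u=u_1g_1+a'd_2$. If $u_1=0$, then $u_k=a'\gamma_{2k}\ne0$ for every $k\ge2$, contrary to $u\in V$. Hence $u_1\ne0$.

Each atom of $\nu_{J,\eps}$ is within $O(\eps)$ of one of the points
\[
\pm(z^J+tg_1),\qquad t\in\{-c/\kappa,\ -c',\ C_n,\ \kappa c\}.
\]
Call the atoms converging to a given point its cluster. Put $Q_1=z^J+\kappa cg_1$ and $Q_2=z^J-(c/\kappa)g_1$. Since $u_1\ne0$ and $-c/\kappa\le-c'<C_n<\kappa c$, the maximum of $\ip{u}{\cdot}$ over these points can occur only at $\pm Q_1$ or $\pm Q_2$.

It suffices to show that, eventually in direction $u$, the cluster of each maximizer $Q$ contributes at least
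\begin{equation}\label{eq:cluster}
K^{-1}\exp\{\ip{\theta}{Q}-K\eps\nt\}
\end{equation}
to $\widehat\nu_{J,\eps}(\theta)$, because the nonmaximizing clusters are then exponentially smaller. By symmetry, we may take $Q\in\{Q_1,Q_2\}$. The cluster of $Q_1$ is a single positive atom of mass at least $1/K$. The same is true of $Q_2$ if $c/\kappa>C_n$.

It remains to treat the case in which $Q_2$ is a maximizer and $c/\kappa\le C_n$. Then $\kappa>1$. Comparing $Q_2$ with $Q_1$ gives $u_1<0$, and comparing it with $-Q_1$ gives
\[
2\ip{u}{z^J}\ge-u_1c(\kappa-1/\kappa)>0 .
\]
For $v_2$ slightly above $c$, the lower endpoint of the section is $-c/\kappa-\delta(v_2-c)$, where $\delta=1/\kappa$ if $c/\kappa<C_n$ and $\delta=0$ otherwise. For $y\in Z$, put
\[
\ell_\theta(y)=\ip{\theta}{y}-\delta\theta_1v_2(y).
\]
On $Z$, the functional $\ip{u}{\cdot}$ is a multiple of $v_2$. The two inequalities just obtained show that $\ell_u$ is a positive multiple of $v_2$.

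Discard the positive atom over $z^0$. Each remaining atom of the cluster lies over a point $z^J+\eps y$, and its exponent is
\[
\ip{\theta}{Q_2}+\eps\ell_\theta(y)+O(\eps^2\nt).
\]
There are three kinds of such atoms:
\[
y=-\alpha z^J+y_r\ \ (r\ne0),\qquad y=\alpha'z^J+y_r,\qquad y=\alpha'z^J-y_r .
\]
The third kind comes from reflecting the $z^-$ terms and has mass $O(\eps)$. By \eqref{eq:lift}, the first two kinds have mass $-\omega\omega_0+O(\eps)$, where $\omega$ is the coefficient in $w$ and $\omega_0=(t_0-C_n)/(C_n+c/\kappa)>0$.

Every $v_2(\eta_kd_k)$ is positive. Hence $v_2(y)$ is uniquely largest at $y^*=\alpha'z^J+y_{(2,\dots,2)}$, whose atom has mass $\omega_0+O(\eps)$. For $\theta/\nt$ near $u$ and small $\eps$, its exponent exceeds each of the others by at least $\eps\nt/K$. There is therefore a constant $L_1$ such that this atom outweighs twice the rest whenever $\eps\nt\ge L_1$. This proves \eqref{eq:cluster} in that range.

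Finally, suppose $\eps\nt\le L_1$. Put $\vartheta=\eps\ell_\theta(z^J)$, so that $0\le\vartheta\le K$, and put $\Pi=\prod_k(1-e^{\eps\eta_k\ell_\theta(d_k)})^2$. The remaining atoms contribute
\[
e^{\ip{\theta}{Q_2}}\Big[\omega_0\big\{e^{-\alpha\vartheta}+(e^{\alpha'\vartheta}-e^{-\alpha\vartheta})\Pi\big\}+O(\eps)\Big]
\ge K^{-1}e^{\ip{\theta}{Q_2}}
\]
for small $\eps$. This completes the proof of \eqref{eq:cluster} and of (d).
\end{proof}

\pfhead{Lemma \ref{lem:height}}
\begin{proof}
Write $R=(k_1,\dots,k_r)$ and $N(\theta)=\sum_l\beta^{r+1-l}|\ip{\theta}{e_{k_l}}|$. Then
\[
H_J=\Lambda MN,\qquad H_{J\setminus\{a\}}=M\big(N+|\ip{\theta}{e_a}|\big).
\]
Since $\ip{\theta}{e_k}=(\Sigma^{-1}\theta)_k$, the zero set of $H$ is as stated.

Let $\gamma_*$ be the smallest nonzero $|\gamma_{jk}|$, and take $\Lambda=1+2/\gamma_*$. The first assertion is trivial for $B=J$. Let $B=J\setminus\{a\}$ and $H_B\ge H_J$. Then $N\le\frac12\gamma_*|\ip{\theta}{e_a}|$. For $k\in\cN_B$, Lemma~\ref{lem:choice}(ii) forces $\gamma_{ak}\ne0$. Using \eqref{eq:d} and $|\gamma_{jk}|\le1$, we obtain
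\[
|\ip{\theta}{d_k}|
=\Big|\gamma_{ak}\ip{\theta}{e_a}+\sum_{j\in R}\gamma_{jk}\ip{\theta}{e_j}\Big|
\ge\frac{\gamma_*}{2}|\ip{\theta}{e_a}|\ge\frac{\gamma_*H_B}{4M}.
\]
If also $H_B\ge1$, each factor of $F_B$ is bounded away from zero.
\end{proof}

\pfhead{Theorem \ref{thm:main}}
\begin{proof}
For part 1, use the labeling of Lemma~\ref{lem:choice}. For part 2, label $i,j$ as $1,2$, change a sign so that $\rho\ge0$, and take $J=\{2\}$. In either case, properties (i) and (ii) of Lemma~\ref{lem:choice} and condition \eqref{eq:cut} hold. It remains to construct an $(n-1)$-improvement of $\phi_1$.

Fix $\Lambda$ as in Lemma~\ref{lem:height}, and define
\[
\mu_{m,\eps}=\sum_{B\in\cB}\sum_{p\in P_B}[mp]*\nu_{B,\eps}.
\]
Take a ball containing the unit neighborhoods of the supports of all the $\nu_{B,\eps}$. By Lemma~\ref{lem:deep}, we can fix $M$ so that $\phi_1(mp+x)=\phi_B(x)$ for $x$ in this ball, $p\in P_B$ and $m\ge1$, up to the breaking of ties. Lemma~\ref{lem:sections} does not depend on how ties are broken. Hence Lemma~\ref{lem:sum} applies and fixes $A$.

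The function $S_\eps$ is even. By Lemma~\ref{lem:block}(a), it is nonpositive when $\theta_1=0$. We must show that, for small $\eps$, it is positive on $V\cap\{\theta_1\ne0\}$.

\medskip\noindent\emph{A bound on all of $V$.}
We have $e^{mH_B}\le\sum_{p\in P_B}e^{m\ip{\theta}{p}}\le2^ne^{mH_B}$. Also,
\[
\sum_BF_Be^{H_B^2/(4A)}\ge K^{-1}e^{H^2/(4A)} .
\]
To see this, use $B=J$ if $H\le1$, and otherwise apply Lemma~\ref{lem:height} to a set $B$ with $H_B=H$. Lemma~\ref{lem:block}(b) and \eqref{eq:gauss} now give, for $\theta\in V$,
\begin{equation}\label{eq:crude}
S_\eps(\theta)\ge\theta_1^2\Big[K^{-1}\exp\Big\{\frac{H^2}{4A}-K\nt\Big\}-K\eps\exp\Big\{\frac{H^2}{4A+4}+K\nt\Big\}\Big].
\end{equation}
For small $\eps$, the bracket is positive on any given bounded set, and on any given set where $H(\theta)/\nt$ is bounded away from zero.

\medskip\noindent\emph{The exceptional directions.}
We claim that $S_\eps>0$ eventually in direction $u$, for every unit $u\in V$ with $H(u)=0$. If $J=\{2\}$, this follows term by term from Lemmas~\ref{lem:height} and~\ref{lem:block}(d).

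If $|J|\ge2$, then $u=\pm g_1$, and by evenness we may take $u=g_1$. Choose $\tau>0$ with $3\tau\le(b_J-b_B)/(A+1)$ for all $B\ne J$. Put
\[
T_B=\exp\Big\{(b_B-\tau)\nt+\frac{H_B^2}{4A}\Big\},\qquad
E_B=\exp\Big\{(b_B+2\tau)\nt+\frac{H_B^2}{4A+4}\Big\}.
\]
Apply the third assertion of Lemma~\ref{lem:block}(c) to $J$, and the first two to the other sets. For $\eps\le\tau$, estimate \eqref{eq:gauss} gives, eventually in direction $g_1$,
\[
S_\eps\ge K^{-1}\Big(T_J+\sum_{B\ne J}F_BT_B\Big)-K\eps\sum_{B\ne J}E_B .
\]
Let $B\ne J$. If $H_B\le\max(H_J,1)$, then $E_B\le KT_J$. Otherwise $F_B\ge1/K$ by Lemma~\ref{lem:height}, and the choice of $\tau$ gives
\[
E_B\le T_J^{1/(A+1)}T_B^{A/(A+1)}\le T_J+T_B\le K(T_J+F_BT_B).
\]
The negative terms are therefore absorbed when $\eps$ is small. This proves the claim.

\medskip\noindent\emph{Conclusion.}
The unit vectors of $V$ at which $H$ vanishes form a compact set. Cover it by finitely many of the open neighborhoods supplied by the claim. On the cones they generate, $S_\eps>0$ outside a ball that does not depend on $\eps$. On the rest of $V$, compactness shows that $H(\theta)/\nt$ is bounded away from zero. Inequality \eqref{eq:crude} handles both that set and the ball. Thus, for all sufficiently small $\eps$, we have $S_\eps>0$ on $V\cap\{\theta_1\ne0\}$.
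\end{proof}

\pfhead{Theorem \ref{thm:trunc}}
\begin{proof}
It suffices to treat $H_{01}$. Put $D=(2,\dots,q)$, which is empty if $q=1$. Let $B=\{q+1,\dots,n\}$, $\cA=\{1\}\cup B$ and $d=|B|=n-q\ge2$.

By \eqref{eq:U}, $U_j^\cA(g_k)=0$ for distinct $j,k\in\cA$, and $U_j^\cA(g_j)>0$. This is the shift identity of \citet{CSX2009} and \citet{GC2026a}. Put $\tilde g_j=g_j/U_j^\cA(g_j)$ and $\xi_j=\ip{\theta}{\tilde g_j}$, so that $\xi_j$ is a positive multiple of $\theta_j$.

Let $c=C_q+1$, and consider the points
\begin{equation}\label{eq:points}
mMp+\sum_{j\in\cA}\pm u_j\tilde g_j,\qquad p\in P(D),\quad |u_j-mc|\le\tfrac12 .
\end{equation}
By Lemma~\ref{lem:deep}, we can fix $M$ so that, within unit distance of all these points, the procedure reaches stage $q$ with active set $\cA$. At \eqref{eq:points}, the absolute residuals are then the numbers $u_j>C_q$. Hence $H_{01}$ is rejected if $u_1>\max_Bu_j$ and accepted if $u_1<\max_Bu_j$.

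Put $a_0=1$, $a_1=-3/2$ and $a_3=1/2$. For $r\in\{0,1,3\}^B$, define
\begin{gather*}
w(r)=-\prod_{j\in B}a_{r_j},\qquad u_j(r)=mc+\eps r_j\quad(j\in B),\\
u_1(r)=mc+\eps\max_jr_j-\eps^2\operatorname{sgn}w(r).
\end{gather*}
Let $\mu_{m,\eps}$ place mass $2^{-d-1}w(r)/\eps$ at each point \eqref{eq:points} with $u=u(r)$, for all $r$, all $p$ and all signs. For small $\eps$, these measures satisfy the hypotheses of Lemma~\ref{lem:sum}, and
\begin{equation}\label{eq:mutrunc}
\widehat\mu_{m,\eps}(\theta)=\sum_{p\in P(D)}e^{mM\ip{\theta}{p}}\cdot\frac1\eps\sum_rw(r)\prod_{j\in\cA}\cosh\{\xi_ju_j(r)\}.
\end{equation}
If $\theta_1=0$, the sum over $r$ equals
\[
-\prod_{j\in B}\ \sum_{l\in\{0,1,3\}}a_l\cosh\{\xi_j(mc+\eps l)\}.
\]
Each factor is nonnegative by convexity. Therefore $S_\eps(\theta)\le0$.

Now let $\theta\in\Theta_{n-q}$ with $\theta_1\ne0$. Then $\xi_j=0$ for some $j\in B$, so the last display vanishes. We may therefore replace the product in \eqref{eq:mutrunc} by $f(u(r))$, where
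\[
f(u)=\{\cosh(\xi_1u_1)-1\}\prod_{j\in B}\cosh(\xi_ju_j).
\]
We have $\sum_rw(r)=0$ and $\sum_rw(r)r_j=0$ for each $j$. Also,
\[
\sum_rw(r)\max_jr_j=\int_0^3\Big(\sum_{l\le t}a_l\Big)^d\,dt=1+2(-\tfrac12)^d=:\omega_d\ge\tfrac34 .
\]
Write $|\xi|_1=\sum_{j\in\cA}|\xi_j|$. On the cube $|u_j-mc|\le\frac12$, all first and second derivatives of $f$ are bounded by $Km^2\theta_1^2e^{mc|\xi|_1+K\nt}$. Taylor expansion at the center of the cube gives
\[
\frac1\eps\sum_rw(r)f(u(r))
=\omega_d\,\xi_1\sinh(mc\xi_1)\prod_{j\in B}\cosh(mc\xi_j)
+O\big(\eps m^2\theta_1^2e^{mc|\xi|_1+K\nt}\big).
\]
Since $mc\ge1$, the leading term is at least $K^{-1}\theta_1^2e^{mc|\xi|_1-K\nt}$.

Put $H(\theta)=c|\xi|_1+M\max_{p\in P(D)}\ip{\theta}{p}$. Using \eqref{eq:gauss} and $\eps_mm^2\le K\eps e^{-m^2/2}$, we obtain
\[
S_\eps(\theta)\ge\theta_1^2\Big[K^{-1}\exp\Big\{\frac{H^2}{4A}-K\nt\Big\}-K\eps\exp\Big\{\frac{H^2}{4A+2}+K\nt\Big\}\Big].
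\]
If $H(\theta)=0$, then $\theta$ vanishes on $\cA$ and $\Sigma^{-1}\theta$ vanishes on $D$, so $\nt^2=0$. Hence $H\ge\nt/K$ everywhere. For small $\eps$, the bracket is positive for all $\theta$, which completes the proof.
\end{proof}

\pfhead{Theorem \ref{thm:single}}
\begin{proof}
Let $\phi=\mathbf 1\{|X_1|>c_1\}$, and suppose that $\phi^*$ has no larger risk on $\Theta_2$. Put $Y=\Sigma^{-1}X$ and
\[
G(\theta)=\E_0\big[(\phi^*-\phi)e^{\theta^{\mathsf T}Y}\big].
\]
Write $G_{kl}$ for the second derivatives of this smooth function at the origin.

For $k,l\ge2$, we have $G\le0$ on $\operatorname{span}(e_k,e_l)$ and, by continuity, $G\ge0$ on $\operatorname{span}(e_1,e_k)$. Thus $G$ vanishes on the $k$th axis, so $G(0)=0$ and $G_{kk}=0$. The Hessian at the origin is negative semidefinite on planes of the first kind and positive semidefinite on planes of the second kind. It follows that $G_{kl}=G_{1k}=0$ for $k,l\ge2$, and that $G_{11}\ge0$.

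Since $X_1=\sum_k\sigma_{1k}Y_k$,
\[
\E_0\big[(\phi^*-\phi)(X_1^2-c_1^2)\big]=\sum_{k,l}\sigma_{1k}\sigma_{1l}G_{kl}-c_1^2G(0)=G_{11}\ge0 .
\]
The integrand is nonpositive, so $\phi^*=\phi$ almost everywhere. The same argument applies to every coordinate, and $\Theta_2\subseteq\Theta_s$. This proves the theorem.
\end{proof}

\end{document}
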